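# A short proof of the minimal time of pointwise controllability for degenerate singular operators via delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation $u_t-(x^\alpha u_x)_x-\mu x^{\alpha-2}u=\delta_b h(t)$ on $(0,1)$ with Dirichlet conditions, where $0\le\alpha<1$ and $\mu\le(1-\alpha)^2/4$. Eddargani and Sbai showed that it is approximately controllable exactly when no eigenfunction vanishes at $b$. In that case they found a time $T_0\in[0,+\infty]$ such that null controllability holds for $T>T_0$ and fails for $T<T_0$. We give a short proof of both results. The biorthogonal family, which they quote from the literature, is built here by applying two-term delay operators to a step function. The construction works for all positive exponents satisfying $|\Lambda_n-\Lambda_k|\ge\rho(n-k)^2$ with $\rho>0$. It needs no complex analysis and no Müntz-type theorem.

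**Keywords:** pointwise control, minimal time, moment method, biorthogonal family.

## 1. Introduction

This paper concerns a parabolic equation whose diffusion degenerates and whose potential is singular at $x=0$. Given

$$
\alpha\in[0,1),\qquad \mu\le\mu(\alpha):=\frac{(1-\alpha)^2}{4},\qquad b\in(0,1),\qquad T>0, \tag{1.1}
$$

we study the system

$$
\begin{cases}
u_t-(x^\alpha u_x)_x-\dfrac{\mu}{x^{2-\alpha}}u=\delta_b\,h(t), & (t,x)\in(0,T)\times(0,1),\\
u(t,0)=u(t,1)=0, & t\in(0,T),\\
u(0,x)=u_0(x), & x\in(0,1).
\end{cases} \tag{1.2}
$$

Here $\delta_b$ is the Dirac mass at $b$ and $h$ is the control. All functions are real valued. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and the norm of $L^2(0,1)$.

**Definition 1.1 (Approximate controllability).** System (1.2) is approximately controllable at time $T$ if, for each $u_0\in L^2(0,1)$, the final states $u(T)$ produced by controls $h\in L^2(0,T)$ are dense in $L^2(0,1)$.

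**Definition 1.2 (Null controllability).** System (1.2) is null controllable at time $T$ if, for each $u_0\in L^2(0,1)$, some $h\in L^2(0,T)$ gives $u(T)=0$.

### 1.1. Background and motivations

Dolecki [4] discovered that observing the heat equation ($\alpha=\mu=0$) from one point may require a positive time. Allal and Salhi [1] treated the degenerate case $\mu=0$, and Eddargani and Sbai [5] treated the whole range (1.1).

These works rely on the moment method of Fattorini and Russell [6]. Its difficult step is to find functions biorthogonal in $L^2(0,T)$ to the exponentials $e^{-\lambda_kt}$, where $\lambda_k$ are the eigenvalues, with norms $O(e^{\varepsilon\lambda_k})$ for arbitrarily small $\varepsilon>0$. In [5] this step is quoted from [7].

There are two standard ways of carrying it out.

- One works first in $L^2(0,\infty)$, where the norms are given by infinite products. After estimating these products, one passes to $(0,T)$ by the restriction theorem of Schwartz [16]. See [6, 7], and [13] for a recent account.
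- One forms an entire function with the prescribed zeros, corrects its growth with a multiplier, and applies the Paley–Wiener theorem. See [14, 3].

The elementary argument closest to ours is in Marbach's notes [15, Sections 1.3 and 2.6], for $\lambda_k=k^2$. There, finitely many moment equations are solved by sampling on a uniform grid and using Gautschi's bound [9] for inverse Vandermonde matrices. A Lebeau–Robbiano iteration in time then gives boundary null controllability of the heat equation.

Our construction treats all modes at once, directly on a short interval. Each unwanted exponential is cancelled by combining a function with one delayed copy of itself. The delays are small enough to be summable, and large enough for the product of the operator norms to converge. The estimate then reduces to the convergence of $\sum m^{-3/2}$ and $\sum e^{-c\sqrt m}$.

The individual ingredients are old. The two-term operator is a step of Richardson extrapolation, and cancelling modes by delayed inputs is known as input shaping [17]. Removing one exponential at the price of a short time is the idea of Haraux's method [10]. Infinite convolutions with summable supports are a classical source of test functions [11, Theorem 1.3.5]. With equal delays, our finite products are Lagrange polynomials in the shift, and our norm bound is Gautschi's. The contribution here is the choice of unequal delays in (3.1), which to our knowledge has not been used for this problem.

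### 1.2. Main results

Put

$$
\kappa=\frac{2-\alpha}{2},\qquad \nu=\frac1\kappa\sqrt{\mu(\alpha)-\mu},
$$

and let $j_1<j_2<\cdots$ be the positive zeros of the Bessel function $J_\nu$. The eigenvalues and eigenfunctions associated with (1.2) are

$$
\lambda_k=\kappa^2j_k^2,\qquad
\Phi_k(x)=\frac{\sqrt{2\kappa}}{|J_\nu'(j_k)|}\,x^{\frac{1-\alpha}{2}}J_\nu(j_kx^\kappa),\qquad k\ge1. \tag{1.3}
$$

Define

$$
\mathcal P=\big\{(j_k/j_n)^{1/\kappa}:\ n>k\ge1\big\}.
$$

We have $\Phi_n(b)=0$ exactly when $j_nb^\kappa=j_k$ for some $k$, and then $k<n$. Therefore

$$
b\notin\mathcal P\iff \Phi_n(b)\ne0\ \text{ for all } n\ge1. \tag{1.4}
$$

The next two statements contain Theorems 1.1 and 1.2 of [5].

**Theorem 1.1.** *Under (1.1), system (1.2) is approximately controllable at time $T$ if and only if $b\notin\mathcal P$.*

**Theorem 1.2.** *Assume (1.1) and $b\notin\mathcal P$, and set*

$$
T_0=\limsup_{k\to\infty}\frac{-\log|\Phi_k(b)|}{\lambda_k}.
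$$

*Then $T_0\in[0,+\infty]$, and the following hold.*

1. *If $T<T_0$, system (1.2) is not null controllable at time $T$. Indeed, no control steers $u_0=\sum_{k\ge1}k^{-1}\Phi_k$ to zero at that time.*
2. *If $T>T_0$, system (1.2) is null controllable at time $T$. The control can be chosen with $\|h\|_{L^\infty(0,T)}\le C\|u_0\|$, where $C$ does not depend on $u_0$.*

Both theorems follow quickly from the next one, which we prove from scratch in Section 3.

**Theorem 1.3.** *Let $\rho>0$, and let $(\Lambda_n)_{n\ge1}$ be positive numbers such that*

$$
|\Lambda_n-\Lambda_k|\ge\rho\,(n-k)^2\qquad\text{for all } n,k\ge1. \tag{1.5}
$$

*For each $\varepsilon>0$ there are functions $q_k\in L^\infty(\mathbb R)$, vanishing outside $[0,\varepsilon]$, such that*

$$
\int_0^\varepsilon q_k(t)e^{-\Lambda_nt}\,dt=\begin{cases}1,&n=k,\\0,&n\ne k,\end{cases}
\qquad\qquad \|q_k\|_\infty\le C e^{\varepsilon\Lambda_k}, \tag{1.6}
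$$

*where $C$ depends only on $\rho$ and $\varepsilon$.*

**Remark 1.** Condition (1.5) is more restrictive than the hypotheses of the general biorthogonality theorem quoted in [5], and we do not reprove that theorem. The eigenvalues (1.3) satisfy (1.5) for all parameters in (1.1), so nothing is lost in Theorems 1.1 and 1.2. As in [5], no assertion is made for $T=T_0$.

## 2. Well-posedness and spectral properties

This section is standard. Its only outside inputs are Lions' existence theorem and classical facts on Bessel functions.

### 2.1. Functional framework

For $z,w\in C_c^\infty(0,1)$, let

$$
\mathfrak a(z,w)=\int_0^1\big(x^\alpha z_xw_x-\mu x^{\alpha-2}zw\big)\,dx .
$$

Write $z(x)=x^{(1-\alpha)/2}f(x)$, with $f(x)=v(y)$ and $y=x^\kappa$. Then

$$
x^\alpha z_x^2-\mu x^{\alpha-2}z^2=xf_x^2+\frac{\mu(\alpha)-\mu}{x}f^2+\frac{1-\alpha}{2}(f^2)_x .
$$

The last term integrates to zero. Since $xf_x=\kappa yv'$ and $dx/x=dy/(\kappa y)$, we obtain

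$$
\|z\|^2=\frac1\kappa\int_0^1v^2\,y\,dy,\qquad
\mathfrak a(z,z)=\kappa\int_0^1\Big(v'^2+\frac{\nu^2}{y^2}v^2\Big)y\,dy. \tag{2.1}
$$

The energy space $V$, denoted by $H^{1,\mu}_{\alpha,0}(0,1)$ in [5], is the completion of $C_c^\infty(0,1)$ for the norm $(\|z\|^2+\mathfrak a(z,z))^{1/2}$. The substitution $z\mapsto v$ identifies $V$ with the closure of $C_c^\infty(0,1)$ in the Hilbert space

$$
W=\Big\{v\in H^1_{\rm loc}((0,1]):\ \int_0^1\Big(v^2+v'^2+\frac{\nu^2}{y^2}v^2\Big)y\,dy<\infty\Big\}.
$$

In particular, $V$ embeds continuously and densely in $L^2(0,1)$, and (2.1) holds on $V$. This includes the critical case $\mu=\mu(\alpha)$.

Since $|z(b)|\le|v(b^\kappa)|\le\int_{b^\kappa}^1|v'|\,dy$, the Cauchy–Schwarz inequality gives

$$
z(b)^2\le|\log b|\;\mathfrak a(z,z),\qquad z\in V. \tag{2.2}
$$

Thus $\delta_b$ belongs to the dual space $V'$.

### 2.2. Well-posedness

Let $u_0\in L^2(0,1)$ and $h\in L^2(0,T)$. By Lions' theorem [12, Theorem III.1.2], there is a unique

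$$
u\in L^2(0,T;V)\cap H^1(0,T;V')\subset C([0,T];L^2(0,1))
$$

such that $u(0)=u_0$ and

$$
\frac{d}{dt}(u,w)+\mathfrak a(u,w)=h(t)\,w(b)\qquad\text{for all } w\in V. \tag{2.3}
$$

This function is the solution of (1.2).

### 2.3. Spectral analysis

The following two facts are known; see [2, 5]. We verify them in Appendix A.

**Proposition 2.1.** *The family $(\Phi_k)_{k\ge1}$ is an orthonormal basis of $L^2(0,1)$. Moreover, $\Phi_k\in V$ and $\mathfrak a(\Phi_k,w)=\lambda_k(\Phi_k,w)$ for all $w\in V$.*

**Lemma 2.1.** *The sequence $(\lambda_k)_{k\ge1}$ satisfies (1.5) for some $\rho>0$. In particular, $\lambda_k\ge\rho(k-1)^2$.*

Taking $w=\Phi_k$ in (2.3) gives a scalar linear differential equation for $(u,\Phi_k)$. Solving it, we find

$$
(u(T),\Phi_k)=e^{-\lambda_kT}(u_0,\Phi_k)+\Phi_k(b)\int_0^Th(T-t)\,e^{-\lambda_kt}\,dt,\qquad k\ge1. \tag{2.4}
$$

## 3. Construction of the biorthogonal family

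**Proof of Theorem 1.3.** Fix $k$ and put $\tau=\varepsilon/7$. For $n\ne k$, define

$$
\sigma_n=\Lambda_n-\Lambda_k,\qquad a_n=\frac{\tau}{|n-k|^{3/2}},\qquad r_n=e^{-a_n\sigma_n}\ne1. \tag{3.1}
$$

For a bounded function $p$ on $\mathbb R$ with compact support, set

$$
(D_np)(t)=\frac{p(t-a_n)-r_n\,p(t)}{1-r_n},\qquad
\widehat p(s)=\int_{\mathbb R}p(t)e^{-st}\,dt\quad(s\in\mathbb R).
$$

We record the effect of $D_n$ on moments, supports and norms.

*Moments.* The operator $D_n$ multiplies $\widehat p(s)$ by
$$\frac{e^{-a_ns}-r_n}{1-r_n}.$$
This factor equals $1$ at $s=0$ and vanishes at $s=\sigma_n$.

*Supports.* If $p$ vanishes outside $[0,\ell]$, then $D_np$ vanishes outside $[0,\ell+a_n]$. The total delay is

$$
\sum_{n\ne k}a_n\le2\tau\sum_{m\ge1}m^{-3/2}\le6\tau .
$$

*Norms.* Whatever the sign of $\sigma_n$,

$$
\|D_np\|_\infty\le\frac{1+r_n}{|1-r_n|}\,\|p\|_\infty=\coth\Big(\frac{a_n|\sigma_n|}{2}\Big)\|p\|_\infty .
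$$

By (1.5), we have $a_n|\sigma_n|\ge\rho\tau|n-k|^{1/2}$. Each value of $|n-k|$ occurs at most twice, and $\coth(x/2)=1+2/(e^x-1)$. Hence any product of distinct operators $D_n$ has norm at most

$$
K=\prod_{m\ge1}\Big(1+\frac{2}{e^{\rho\tau\sqrt m}-1}\Big)^2<\infty ,
$$

and $K$ does not depend on $k$.

Now let

$$
p_N=\Big(\prod_{n\le N,\ n\ne k}D_n\Big)\frac{\mathbf 1_{[0,\tau]}}{\tau}.
$$

By the three properties, $p_N$ vanishes outside $[0,\varepsilon]$ and satisfies

$$
\|p_N\|_\infty\le K/\tau,\qquad \widehat{p_N}(0)=1,\qquad \widehat{p_N}(\sigma_n)=0\quad(n\le N,\ n\ne k).
$$

A subsequence converges weak-$*$ in $L^\infty(0,\varepsilon)$ to a function $p$, which we extend by zero. Then $\|p\|_\infty\le K/\tau$, $\widehat p(0)=1$, and $\widehat p(\sigma_n)=0$ for every $n\ne k$. The function $q_k(t)=e^{\Lambda_kt}p(t)$ therefore satisfies (1.6) with $C=K/\tau$. ∎

## 4. Pointwise approximate controllability

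**Proof of Theorem 1.1.**

**Sufficient condition.** Suppose that $b\notin\mathcal P$. Apply Theorem 1.3 to $(\lambda_n)$ with $\varepsilon=T$. By (1.4) we may define $h_k(t)=q_k(T-t)/\Phi_k(b)$. Formula (2.4) shows that adding $c\,h_k$ to the control adds exactly $c\,\Phi_k$ to $u(T)$. The set of final states thus contains a translate of $\operatorname{span}\{\Phi_k:k\ge1\}$, which is dense.

**Necessary condition.** Suppose that $b\in\mathcal P$. By (1.4), $\Phi_n(b)=0$ for some $n$. For $u_0=0$, formula (2.4) shows that every final state is orthogonal to $\Phi_n$. These states are not dense. ∎

## 5. Pointwise null controllability

We now prove Theorem 1.2, so we assume that $b\notin\mathcal P$. By (2.2) and Proposition 2.1, $\Phi_k(b)^2\le|\log b|\,\lambda_k$. Since $\lambda_k\to\infty$, this gives $T_0\ge0$.

### 5.1. Negative result

Let $u_0=\sum_{k\ge1}k^{-1}\Phi_k\in L^2(0,1)$, and suppose that some $h\in L^2(0,T)$ gives $u(T)=0$. Then (2.4) yields

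$$
k^{-1}e^{-\lambda_kT}\le|\Phi_k(b)|\,\|h\|_{L^1(0,T)},\qquad k\ge1 .
$$

Hence $h\ne0$ and

$$
\frac{-\log|\Phi_k(b)|}{\lambda_k}\le T+\frac{\log\big(k\|h\|_{L^1(0,T)}\big)}{\lambda_k}.
$$

The last term tends to zero by Lemma 2.1, so $T_0\le T$. This proves the first assertion, including the case $T_0=+\infty$.

### 5.2. Positive result

Let $T>T_0$ and $\varepsilon=(T-T_0)/3$, so that $0<\varepsilon<T$. By (1.4) and the definition of $T_0$, there is a constant $C'$ such that

$$
|\Phi_k(b)|^{-1}\le C'e^{(T_0+\varepsilon)\lambda_k},\qquad k\ge1 .
$$

Let $(q_k)$ be given by Theorem 1.3 for $(\lambda_n)$ and this $\varepsilon$. For $u_0\in L^2(0,1)$, put

$$
h(t)=-\sum_{k\ge1}\frac{e^{-\lambda_kT}(u_0,\Phi_k)}{\Phi_k(b)}\,q_k(T-t).
$$

The $L^\infty$ norm of the $k$-th term is at most

$$
CC'\|u_0\|\,e^{-(T-T_0-2\varepsilon)\lambda_k}=CC'\|u_0\|\,e^{-\varepsilon\lambda_k}.
$$

By Lemma 2.1, the series converges in $L^\infty(0,T)$, and $\|h\|_\infty$ is bounded by a constant times $\|u_0\|$. Insert $h$ in (2.4) and integrate term by term. By (1.6), we get $(u(T),\Phi_n)=0$ for every $n$. Hence $u(T)=0$, and Theorem 1.2 is proved. ∎

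## Appendix A. Proofs of Proposition 2.1 and Lemma 2.1

We use the following classical facts, valid for $\nu\ge0$; see [8, Chapter 5] or [18].

- The function $J_\nu$ solves $s^2J''+sJ'+(s^2-\nu^2)J=0$. It equals $s^\nu$ times an even power series that converges everywhere.
- Its positive zeros are simple and tend to infinity.
- The functions $\sqrt2\,J_\nu(j_ky)/|J_\nu'(j_k)|$ form an orthonormal basis of $L^2((0,1),y\,dy)$.

**Proof of Proposition 2.1.** The basis property follows from the third fact and the first identity in (2.1).

Let $v(y)=J_\nu(j_ky)$. This function is bounded and vanishes at $y=1$. Near $0$ we have $v=O(y^\nu)$ and $v'=O(y^{\nu-1})$ if $\nu>0$, and $v'=O(y)$ if $\nu=0$. Thus $v\in W$.

Let $\eta_n$ equal $0$ on $(0,e^{-2n}]$, equal $1$ on $[e^{-n},1]$, and equal $2+n^{-1}\log y$ in between. Since $\int_0^1\eta_n'^2\,y\,dy=1/n$ and $v$ is bounded, $\eta_nv\to v$ in $W$. Each $\eta_nv$ lies in $H_0^1(e^{-2n},1)$, and hence in the closure of $C_c^\infty(0,1)$ in $W$. Therefore $\Phi_k\in V$.

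Finally, Bessel's equation reads
$$-(yv')'+\nu^2y^{-1}v=j_k^2\,yv.$$
Integrate it against a test function and use the polarized form of (2.1). This gives $\mathfrak a(\Phi_k,w)=\kappa^2j_k^2(\Phi_k,w)$ for $w\in C_c^\infty(0,1)$, and then for $w\in V$ by density. ∎

**Proof of Lemma 2.1.** The function $g(s)=\sqrt s\,J_\nu(s)$ solves

$$
g''+\Big(1+\frac{1/4-\nu^2}{s^2}\Big)g=0 .
$$

For $s\ge j_1$, the coefficient of $g$ is at most $M^2:=1+1/(4j_1^2)$. On $I=(j_k,j_{k+1})$, Wirtinger's inequality and an integration by parts give

$$
\frac{\pi^2}{|I|^2}\int_Ig^2\le\int_Ig'^2\le M^2\int_Ig^2 .
$$

Thus $j_{k+1}-j_k\ge\pi/M$, and

$$
|\lambda_n-\lambda_k|=\kappa^2|j_n^2-j_k^2|\ge\kappa^2(j_n-j_k)^2\ge\Big(\frac{\kappa\pi}{M}\Big)^2(n-k)^2 .\qquad∎
$$

## Appendix B. Additional result on the biorthogonal family

This appendix is not needed for the main results. It shows that a small change in the delays recovers the usual form of the finer bounds obtained with entire functions, as in [3].

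**Proposition B.1.** *Let $(\Lambda_n)$ be positive numbers satisfying (1.5). For each $T>0$, there is a family $(q_k)$ biorthogonal to $(e^{-\Lambda_nt})$ in $L^2(0,T)$ such that*

$$
\|q_k\|_\infty\le\exp\Big(C\big(T^{-1}+\sqrt{\Lambda_k}\big)\Big),
$$

*where $C$ depends only on $\rho$.*

**Proof.** Fix $k$ and let $\varepsilon=\min(T,\Lambda_k^{-1/2})$. Repeat the construction of Section 3 with

$$
\tau=\varepsilon/5,\qquad a_n=\tau^2(1+\tau|n-k|)^{-3/2}.
$$

The total delay is at most $2\tau^2\int_0^\infty(1+\tau x)^{-3/2}dx=4\tau$, so the supports again lie in $[0,\varepsilon]$. The function

$$
F(x)=\log\coth\Big(\frac{\rho x^2}{2(1+x)^{3/2}}\Big)
$$

is positive and decreasing on $(0,\infty)$. It is integrable, since it has a logarithmic singularity at $0$ and is $O(e^{-c\sqrt x})$ at infinity for some $c>0$. By (1.5), the norm of $D_n$ is at most $\exp F(\tau|n-k|)$. We may therefore take

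$$
\log K=2\sum_{m\ge1}F(\tau m)\le\frac2\tau\int_0^\infty F(x)\,dx .
$$

It remains to insert this in $\|q_k\|_\infty\le\tau^{-1}Ke^{\varepsilon\Lambda_k}$ and to use

$$
\tau^{-1}\le e^{1/\tau},\qquad \tau^{-1}\le5\big(T^{-1}+\sqrt{\Lambda_k}\big),\qquad \varepsilon\Lambda_k\le\sqrt{\Lambda_k}.\qquad∎
$$
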